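# The Approximability of Community Identification in Dynamic Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tantipathananandh, Berger-Wolf, and Kempe model the identification of dynamic communities as a coloring problem with four cost parameters, and prove it APX-hard. We determine its approximability up to a factor $n^{\epsilon}$, where $n$ is the number of individuals. When the parameters are part of the input, approximation within $n^{1-\epsilon}$ is NP-hard for every $\epsilon>0$, while a ratio of $O(n\log n)$ is achievable in polynomial time. We also sort all fixed parameter settings into five cases. The problem is trivial; or APX-hard with a constant-factor approximation; or equivalent to Multicut up to constant factors; or NP-hard to approximate within any constant, but approximable within $O(\sqrt n\log T)$ over $T$ time steps; or NP-hard to approximate within $n^{1-\epsilon}$.

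**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory.

**Keywords:** Dynamic Social Networks, Community Identification, Hardness of Approximation.

## 1. INTRODUCTION

A record of a social network often consists of gatherings: who was seen with whom, and when. The communities behind these gatherings have to be inferred, and their membership may drift while the record is being made. Tantipathananandh, Berger-Wolf, and Kempe [19] turned this inference into an optimization problem, COMMUNITY INTERPRETATION. An individual is charged for switching communities, for missing a gathering of its own community, for attending a gathering of another, and for each additional community that it ever joins.

The last charge behaves differently from the others. Consider a visitor who calls on each member of a population in turn, where certain pairs of members have been seen apart at the same time. The visitor is cheap to explain if the hosts belong to few communities, but hosts seen apart should belong to different ones. Explaining this one individual thus amounts to coloring a graph.

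The hardness theorem of [19] excludes approximation within some constant $1+\epsilon$, by a reduction from Multiway Cut in which two of the parameters grow with the instance. That paper asks for algorithms with provable guarantees. Tantipathananandh and Berger-Wolf [18] subsequently obtained such guarantees from matchings and path covers. Their ratios are independent of the size of the network, but depend on ratios between the cost parameters. We know of no earlier superconstant lower bound. The closest reduction that we know is due to Adamaszek and Popa [1], who use graph coloring to prove polynomial hardness of partitioning a graph into few colorful components.

In this paper, we raise the hardness factor from $1+\epsilon$ to $n^{1-\epsilon}$ (Section 2). This holds with positive parameters given in the input, and also for fixed settings that charge only for visits and additional communities. The exponent is optimal, since we give an $O(n\log n)$-approximation for arbitrary parameters (Section 3).

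In applications, the parameters are usually small constants. We therefore go on to classify every fixed setting (Section 4). The classification covers the settings used in the experiments of [19], to which the reduction given there does not apply.

## 2. PRELIMINARIES

We use the model of [19]. There is a set $X$ of $n\ge2$ *individuals* and a sequence of observations $P_1,\dots,P_T$, with $T\ge 2$. Each $P_t$ is a family of disjoint non-empty subsets of $X$, called *groups*. Groups at different times are distinct objects, even if they have the same members. We write $\Gamma_i$ for the set of groups containing $i$.

### 2.1 Problem Formulation

The vertex set $V$ consists of all groups, together with a vertex $v_{i,t}$ for each individual $i$ and time $t$. A coloring of $V$ is *valid* if simultaneous groups have distinct colors. For non-negative rational parameters $\alpha,\beta_1,\beta_2,\gamma$, individual $i$ pays the following.

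**i-cost:** $\alpha$ for each *switch*, that is, each $t$ for which $v_{i,t}$ and $v_{i,t+1}$ differ in color.

**g-cost:** $\beta_1$ for each *absence*, a group $g\in P_t$ with $i\notin g$ that has the color of $v_{i,t}$; and $\beta_2$ for each *visit*, a group $g\in P_t$ with $i\in g$ whose color differs from that of $v_{i,t}$.

**c-cost:** $\gamma(p-1)$, where $p$ is the number of colors on $v_{i,1},\dots,v_{i,T}$.

The goal is a valid coloring of minimum total cost, denoted OPT. A color used by no group is *blank*. An individual who is never observed can stay blank at no cost, so we assume that every $\Gamma_i$ is non-empty.

A *class* is the set of groups of one color. Let $\lambda_i$ be the number of classes meeting $\Gamma_i$. An individual using $p$ colors makes at least $\lambda_i-p$ visits. Hence
$$\text{cost of } i\ \ge\ \min\{\beta_2,\gamma\}\,(\lambda_i-1). \tag{1}$$
Conversely, let $\alpha=0$. If $i$ takes the color of its group when observed, and a blank color otherwise, then
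$$\text{cost of } i\ \le\ \gamma\lambda_i. \tag{2}$$

### 2.2 Complexity of the Problem

We use Zuckerman's theorem [20]: for every $\epsilon>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph within $N^{1-\epsilon}$.

**THEOREM 1.** *For every $\epsilon>0$, it is NP-hard to approximate* COMMUNITY INTERPRETATION *within $n^{1-\epsilon}$, or within $T^{1/2-\epsilon}$, even if only two individuals are observed at each time. This holds in each of the following situations:*

*(a) the parameters are any fixed values with $\alpha=\beta_1=0$ and $\beta_2,\gamma>0$;*

*(b) the parameters are positive integers of magnitude $O(n^3)$, given in the input.*

**PROOF.** Let $G$ be a graph with $N$ vertices and chromatic number $\chi$. The individuals are the vertices of $G$ and a visitor $z$. For each edge $uv$, there is a time step with the two groups $\{u\}$ and $\{v\}$. For each vertex $v$, there is a time step with the single group $\{v,z\}$. Thus $n=N+1$ and $T\le N^2$.

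Given a proper $\chi$-coloring of $G$, let each $v$ keep its color throughout, and give that color to every group containing $v$. This is valid. Let $z$ take the color of its group when observed, and any of the $\chi$ colors otherwise. There are no visits, and the c-cost is $\gamma(\chi-1)$.

Conversely, take a valid coloring of cost $K$. Give each vertex $v$ with $\lambda_v=1$ the common color of its groups. Adjacent vertices of this kind get different colors, by validity. They use at most $\lambda_z$ colors in total, since $z$ meets each of them. Give every other vertex a new color of its own. This is a proper coloring of $G$, and by (1) its number of colors is at most
$$\lambda_z+\sum_v(\lambda_v-1)\ \le\ 1+K/\min\{\beta_2,\gamma\}.$$

In situation (a), we have $\mathrm{OPT}\le\gamma(\chi-1)$. For (b), set $\alpha=\beta_1=1$ and $\beta_2=\gamma=2nT$. A valid coloring has at most $nT$ switches and $nT$ absences, so $\mathrm{OPT}\le\gamma\chi$. In both situations, an $r$-approximation colors $G$ with $O(r\chi)$ colors. Either ratio in the statement has $r=O(N^{1-\epsilon})$, and Zuckerman's theorem with $\epsilon/2$ completes the proof. □

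## 3. FINDING APPROXIMATE COLORINGS

We now show that the exponent of $n$ in Theorem 1 cannot be increased. Define the *relaxed cost* by replacing the c-cost with a single charge of $\gamma$ for each individual who uses more than one color. It never exceeds the true cost. The first lemma shows that little is lost in the other direction.

**LEMMA 2.** *A valid coloring can be converted in polynomial time into a valid coloring with at most $2n$ colors, without creating any switch, absence, or visit.*

**PROOF.** Layer $t$, consisting of the groups in $P_t$ and the vertices $v_{i,t}$, has at most $2n$ vertices. For $t=1,\dots,T$, rename the colors of layer $t$ injectively into $\{1,\dots,2n\}$, letting any color that also occurs in layer $t-1$ keep its name from that layer. The partition of each layer is unchanged, and equal colors in consecutive layers remain equal. □

### 3.1 A Linear Relaxation

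Let $d$ range over semimetrics on $V$ with values in $[0,1]$. Require that $d(g,g')=1$ for distinct simultaneous groups, and that $z_i\ge d(v_{i,t},v_{i,t'})$ for all $i,t,t'$. Minimize
$$\alpha\sum_{i,\,t<T}d(v_{i,t},v_{i,t+1})+\sum_{t,\,g\in P_t}\Big(\beta_1\sum_{i\notin g}\big(1-d(v_{i,t},g)\big)+\beta_2\sum_{i\in g}d(v_{i,t},g)\Big)+\gamma\sum_i z_i .$$
A valid coloring gives a 0/1 solution whose value is its relaxed cost. The optimum of this linear program is therefore at most OPT.

We round with the random partition of Călinescu, Karloff, and Rabani [3], using two blocks of centers. Choose $r$ uniformly from $[1/8,1/4]$. List the $n$ vertices $v_{i,1}$ in random order, followed by all other vertices in random order. Color each vertex by the first listed vertex within distance $r$ of it. A set is *split* if it receives more than one color. Let $H_j$ denote the $j$th harmonic number.

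**LEMMA 3.** *The resulting coloring is valid, and its absences cost at most twice the $\beta_1$ term of the program. A set $A\subseteq V$ of diameter $\delta$ is split with probability at most $8\delta(H_n+H_{|V|})$. The set $A_i=\{v_{i,1},\dots,v_{i,T}\}$ is split with probability at most $8z_iH_n$.*

**PROOF.** Vertices of the same color are within distance $1/2$, which gives the first two claims.

The set $A$ is split exactly when the first ball that meets $A$ fails to contain it. Let $w$ be the $j$th closest center to $A$ in its block. For $w$ to be the center of that ball, we need $d(w,A)\le r<d(w,A)+\delta$, which has probability at most $8\delta$. Independently, $w$ must precede the $j-1$ closer centers of its block, which has probability $1/j$. Summing over both blocks gives the third claim.

The last claim is trivial if $z_i>1/8$. Otherwise, the ball around $v_{i,1}$ contains $A_i$, so only the first block contributes to the sum. □

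### 3.2 The Approximation Guarantee

**THEOREM 4.** COMMUNITY INTERPRETATION, *with arbitrary non-negative parameters in the input, has a deterministic polynomial-time $O(n\log n)$-approximation.*

**PROOF.** Suppose first that $T\le n^n$. Round an optimal solution of the program, and apply Lemma 2. The final cost is at most the sum of $2\,\mathrm{OPT}$, the cost of the switches and visits after rounding, and $2n\gamma$ for each split $A_i$. Since $|V|\le2nT$, Lemma 3 bounds the expectation of this sum by
$$O(\log(nT)+n\log n)\cdot\mathrm{OPT}=O(n\log n)\cdot\mathrm{OPT}.$$
Only polynomially many radii give different balls. Given a radius and a prefix of the list, the probability that a set is split is computed by counting the centers whose balls meet it and those whose balls contain it. Hence the method of conditional expectations makes the rounding deterministic.

If $T>n^n$, we minimize the relaxed cost exactly over valid colorings with $2n$ colors, by dynamic programming over time. A state records the coloring of the current layer and the set of individuals who have already switched. There are at most $(2n)^{2n}2^n\le T^5$ states per layer. By Lemma 2, the minimum is at most OPT. The true cost of the minimizer is at most $2n$ times its relaxed cost. □

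When $\alpha>0$, the c-cost is at most $\gamma/\alpha$ times the i-cost. The rounding then also has expected ratio $O((1+\gamma/\alpha)\log(nT))$, which explains why $\gamma/\alpha$ is large in Theorem 1(b).

### 3.3 Individual Coloring

Given a group coloring, the dynamic program of [19] colors one individual optimally in time $2^{\lambda_i}\mathrm{poly}(T)$. We note that the base 2 is unlikely to be improved. Under the Strong Exponential Time Hypothesis (SETH), Hitting Set on $u$ elements has no algorithm running in time $(2-\epsilon)^u$ times a polynomial [6].

**PROPOSITION 5.** *Under SETH, for no $\epsilon>0$ can an individual be colored optimally, given a group coloring, in time $(2-\epsilon)^{\lambda_i}\mathrm{poly}(T)$. This holds even for $\alpha=\beta_2=\gamma=1$.*

**PROOF.** Let $\{i\}$ be the only group at every time. For each of the $m$ sets $\{c_1,\dots,c_k\}$ to be hit, create a window of $4k$ steps whose group colors run through $c_1,\dots,c_k$ four times. Let $W$ be the total length of the windows. Before, between, and after the windows, put blocks of $W+1$ steps of a new color 0. Thus $\lambda_i\le u+1$.

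Staying with color 0 costs $W$, so an optimal coloring uses 0 in every block. Between such times in consecutive blocks, suppose that it has $p\ge1$ maximal runs of nonzero colors. It makes at least $p+1$ switches there. A run covering $\ell$ steps of the window avoids at most $\lceil \ell/k\rceil$ visits, so the runs avoid at most $p+3$ visits in total. The net saving is at most 2, and a positive saving requires a color of the window. Keeping one such color for the whole window saves exactly 2.

The optimum is therefore the minimum of $W+|S|-2\cdot\#\{\text{sets hit by }S\}$ over sets $S$ of nonzero colors. This equals $W-2m$ plus the size of a smallest hitting set. □

## 4. FIXED COST SETTINGS

From now on, the parameters are constants, and hidden factors may depend on them. Table 1 lists all cases. In the first row, give the groups distinct colors. If $\beta_2=0$, everyone stays blank at no cost. If $\alpha=\gamma=0$, the cost is zero by (2).

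| Setting | Achievable ratio | Hardness | Theorems |
|---|---|---|---|
| $\beta_2=0$, or $\alpha=\gamma=0$ | $\mathrm{OPT}=0$ | none | |
| $\alpha,\beta_1,\beta_2>0$ | $O(1)$ | some constant above 1 | 8 |
| $\alpha,\beta_2>0$; $\beta_1=0$ | $O(\log(nT))$ | that of Multicut | 7 |
| $\alpha=0$; $\beta_1,\beta_2,\gamma>0$ | $O(\sqrt{\min\{n,T\}}\log T)$ | every constant | 9, 12 |
| $\alpha=\beta_1=0$; $\beta_2,\gamma>0$ | $O(n\log n)$ | $n^{1-\epsilon}$ | 1, 4 |

**Table 1: Approximability of the fixed settings. The numerical lower bounds assume P ≠ NP.**

### 4.1 Positive Switching Cost

List $\Gamma_i$ in order of time, adding a symbol $\bot$ at time 0 and a symbol $\top$ at time $T+1$. Consecutive pairs in this list are the *links* of $i$. The links of a class are defined in the same way.

If $\beta_1>0$, call a link of $i$ *broken* when it is not a link of any class. If $\beta_1=0$, call it broken when it joins two groups of different colors. Let $B$ be the number of broken links, summed over all individuals.

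**LEMMA 6.** *Let $\alpha,\beta_2>0$, and let $\mu$ be the least positive number among $\alpha,\beta_1,\beta_2$. Every extension of a valid group coloring costs at least $\mu B/2$. An extension of cost at most $2(\alpha+\gamma)B$ can be found in polynomial time.*

**PROOF.** Suppose that $i$ pays no i-cost or g-cost in the closed time interval of a link. It then has one color throughout the interval, and the groups at the ends have that color. If $\beta_1>0$, no group in between has it. So the link is unbroken. Each payment lies in at most two such intervals, which proves the lower bound.

For the upper bound, $i$ takes the color of its group whenever it is observed. If $\beta_1>0$, it keeps the class color inside unbroken links, and is blank inside broken ones. If $\beta_1=0$, it starts with the color of its first group, and changes only on entering a group of another color. There is no g-cost, and there are at most $2B$ switches. Each switch introduces at most one new color. □

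In MULTICUT, we are given a multigraph and pairs of terminals, and must delete as few edges as possible to separate every pair.

**THEOREM 7.** *For fixed $\alpha,\beta_2>0$, $\beta_1=0$, and $\gamma\ge0$,* COMMUNITY INTERPRETATION *and* MULTICUT *reduce to each other with a constant-factor loss in the approximation ratio.*

**PROOF.** Minimizing $B$ is a MULTICUT instance. Its vertices are the groups, its edges are the links of individuals between groups, and its terminal pairs are the pairs of simultaneous groups.

Conversely, take a MULTICUT instance with $m$ edges. Replace each terminal pair $(u,v)$ with a pair of new vertices $(u',v')$, attached to $u$ and $v$, respectively, by $m+1$ parallel edges each. The optimum is unchanged, and solutions translate back without increasing in size. Discard isolated vertices. Make each edge an individual, and each vertex the group of its incident edges. Each pair $u',v'$ shares a time step, which is allowed since these groups are disjoint. Every other group has a time step of its own. Minimizing $B$ is now exactly the modified instance, and Lemma 6 gives both reductions. □

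MULTICUT with $k$ pairs has an $O(\log k)$-approximation [11], and is NP-hard to approximate within any constant under the Unique Games Conjecture [4]. Both facts carry over to these settings. A proof of the conjecture has recently been announced [17]; none of our theorems relies on it.

**THEOREM 8.** *For fixed $\alpha,\beta_1,\beta_2>0$ and $\gamma\ge0$,* COMMUNITY INTERPRETATION *has a constant-factor approximation, and is NP-hard to approximate within some constant greater than 1.*

**PROOF.** The algorithm is the path cover method of [18], included for completeness. A valid group coloring is a family of $\bot$–$\top$ paths that move forward in time and pass through each group exactly once. Give each arc a profit equal to the number of individuals who have it as a link. Minimizing $B$ is then a minimum cost flow problem, and Lemma 6 applies.

For hardness, we reduce from Max-Cut on cubic graphs, which is APX-hard [2]. Let the graph have $N$ vertices and edge set $E$, and let $U$ be the least possible number of uncut edges. For some $\epsilon_0>0$, it is NP-hard to estimate $U$ within $\pm\epsilon_0N$. We first consider only *strict* colorings, those with no g-cost.

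*Construction.* The time steps are $0,\dots,4$. At times 0 and 4, everyone is in a single group. An *anchor* is an individual who attends nothing else. A *tie* $gg'$ is an individual who also attends exactly the two groups $g$ and $g'$. Let $M=\lceil 3(5\alpha+4\gamma)/\alpha\rceil$.

- Each vertex has a gadget with groups $a^0,a^1$ at time 1, $x$ at time 2, and $z,z'$ at time 3. It has $M$ copies of each of the ties $a^0x,\ a^1x,\ a^0z',\ a^1z',\ xz$.
- Each edge has a gadget with groups $y$ at time 2 and $b^0,b^1$ at time 3. It has $M$ copies of each of the ties $yb^0,\ yb^1$.
- Each edge $e=uv$, oriented arbitrarily, has four *light* ties: $a_u^jb_e^{1-j}$ and $a_v^jb_e^j$, for $j=0,1$.

Let
$$K_0=(2\alpha+\gamma)\cdot\#\{\text{ties}\}+(\alpha+\gamma)\big(2MN+M|E|+4|E|\big),$$
and add $\lceil K_0/\alpha\rceil+|E|$ anchors. We claim that the strict optimum is $K_0+\alpha U$.

Unless the groups at times 0 and 4 form a class by themselves, every anchor must switch, which costs at least $K_0+\alpha|E|$. So assume that they do. Anchors then cost nothing, and the least strict cost of a tie is $2\alpha+\gamma$ plus the following *excess*.

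- If its groups have the same color, the excess is 0, unless another group of that color lies between them. In that case it is $2\alpha$.
- If they have different colors, the excess is $\alpha+\gamma$, unless they lie at times 1 and 3 and both colors occur on groups at time 2. In that case the tie is *blocked*, and the excess is $2\alpha+\gamma$.

A vertex gadget has *value* $j$ if $\{a^j,x,z\}$ and $\{a^{1-j},z'\}$ are both monochromatic. An edge gadget has value $j$ if $y$ and $b^j$ have the same color.

*Lower bound.* In a vertex gadget, one of $a^0x,a^1x$ and one of $a^0z',a^1z'$ are bichromatic. Its excess is thus at least $2M(\alpha+\gamma)$. If the other three ties are monochromatic, the gadget has a value, because $z$ and $z'$ differ in color. So a vertex gadget without a value has an excess larger by at least $M\alpha$. Likewise, an edge gadget has excess at least $M(\alpha+\gamma)$, and at least $M\alpha$ more if it has no value.

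Suppose that the gadgets of $u$, $v$, and $e=uv$ all have values. The four light ties of $e$ are bichromatic, since the class of each $a$-group already contains a time-3 group of its own gadget. A light tie at $u$ is blocked if $u$ and $e$ have different values. One at $v$ is blocked if $v$ and $e$ have the same value. So these four ties have excess at least $4(\alpha+\gamma)$, plus $\alpha$ if $u$ and $v$ have the same value.

The values define a cut, in which we place vertices without a value arbitrarily. If one of the three gadgets of an edge has no value, its light ties fall short of the last bound by at most $5\alpha+4\gamma$. A gadget is involved in at most three edges, so its additional $M\alpha$ covers these shortfalls. The total cost is therefore at least $K_0+\alpha U$.

*Upper bound.* Give the vertex gadgets the values of an optimal cut, and give $e=uv$ the value of $u$. Let no groups share a color unless these values require it. Each gadget attains its minimum excess. Exactly one light tie is blocked for each uncut edge, and none for a cut edge. This proves the claim.

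*Removing strictness.* Replace every time step with $R$ consecutive copies. A strict coloring can be repeated at the same cost. Conversely, take any valid coloring of cost $K$ of the repeated instance. For some $r$, keeping only the $r$th copy of each step leaves g-cost at most $K/R$, and does not increase the other costs. At most $K/(R\min\{\beta_1,\beta_2\})$ individuals still pay g-cost. Each of them can be recolored strictly, using a blank color, at cost at most $4(\alpha+\gamma)$.

Hence the optimum of the repeated instance is within a factor $1+O(1/R)$ of $K_0+\alpha U=O(N)$. For a large constant $R$, a ratio sufficiently close to 1 would determine $U$ within $\pm\epsilon_0N$. □

### 4.2 Free Switching: A Greedy Algorithm

In the remaining case, $\alpha=0$ and the other parameters are positive. The hosts in Theorem 1 now pay for sharing a community, and this makes the problem easier.

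**THEOREM 9.** *For fixed $\alpha=0$ and $\beta_1,\beta_2,\gamma>0$,* COMMUNITY INTERPRETATION *has a polynomial-time $O(\sqrt{\min\{n,T\}}\log T)$-approximation.*

**PROOF.** Call $i$ *settled* if $\Gamma_i$ is a class, and let $\Phi$ be the sum of $\lambda_i$ over unsettled individuals. An individual can be colored at zero cost exactly when it is settled. Together with (1) and (2), this shows that a group coloring has an extension of cost at most $\gamma\Phi$, and none of cost below $\min\{\beta_1,\beta_2,\gamma\}\Phi/2$. It suffices to approximate the minimum $\Phi^*$ of $\Phi$. Fix a group coloring that attains it.

For a set $S$ of groups, let $X(S)$ be their union, and let $w(S)$ count the individuals with $\Gamma_i=S$. Then
$$\Phi=\sum_{\text{classes }S}\big(|X(S)|-w(S)\big).$$
Call $S$ *dominant* if $w(S)>|X(S)|/2$. Every dominant set is some $\Gamma_i$. Distinct dominant sets $S,S'$ are disjoint, since otherwise both $w(S)>w(S')$ and $w(S')>w(S)$ would hold.

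We make each dominant set a class. Those that are also optimal classes contribute at most $\Phi^*$ in total. Any other contributes less than $w(S)$, and these $w(S)$ individuals are unsettled in the optimum. So the dominant sets contribute at most $2\Phi^*$.

The remaining groups are covered by the non-dominant optimal classes, for which $\sum|X(S)|\le2\Phi^*$. We cover them greedily with sets $S$ of uncovered groups at distinct times, each time minimizing $|X(S)|/|S|$ within a factor $\rho$. Optimal classes have at most $T$ groups, so the usual set cover analysis [5] bounds the total of $|X(S)|$ by $2\rho H_T\Phi^*$.

It remains to achieve $\rho=\sqrt{\min\{n,T\}}$. Suppose that the best set $S^*$ has $k$ groups and $F$ members, and let $D=\max_i|\Gamma_i\cap S^*|$. The sizes of its groups sum to at least $k$ and at most $FD$. We take the best of three candidates.

1. A smallest uncovered group has ratio at most $FD/k$.
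2. The best set of uncovered groups within a single $\Gamma_i$ has ratio at most $F/D$. Every subset of $\Gamma_i$ is allowed, so we find it by minimizing the submodular function $|X(S)|-\theta|S|$ and searching over $\theta$.
3. A set with one uncovered group from each time step that has one has ratio at most $n/k$.

These bounds exceed $F/k$ by the factors $D$, $k/D$, and $n/F$. The product of the first two is $k\le T$, and the product of the last two is at most $n$. □

### 4.3 Free Switching: A Lower Bound

A *(unique) game* $\mathcal G$ is a bipartite multigraph with a label set $\Sigma$ and a bijection $\pi_e$ of $\Sigma$ for each edge $e=(u,v)$. A labeling $\sigma$ satisfies $e$ if $\sigma(v)=\pi_e(\sigma(u))$. The largest satisfiable fraction of edges is $\mathrm{val}(\mathcal G)$. In the repeated game $\mathcal G^{\otimes m}$, vertices, edges, and labels are $m$-tuples, and the bijections act coordinatewise. We use four known results.

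**(A)** For every $\delta>0$, there is a label set over which it is NP-hard to distinguish $\mathrm{val}\ge1/3$ from $\mathrm{val}\le\delta$. This is a consequence of the 2-to-2 Games Theorem [8, 13].

**(B)** If $\mathrm{val}(\mathcal G)\le s$, then $\mathrm{val}(\mathcal G^{\otimes m})\le(4s)^{m/4}$ [10, Corollary 1.3].

**(C)** For every $\theta>0$, there is a polynomial-time *degree reduction* with $D=\mathrm{poly}(1/\theta)$ [7, 15]. It replaces each vertex on a chosen side with copies of degree $D$. Each edge is replaced with $D$ edges carrying the same bijection, which join its endpoint on the other side to copies of its endpoint on the chosen side. The value increases by at most $\theta$. Labelings carry over to the copies, so in (A) we may assume that all left degrees are equal.

**(D)** Let $x\in\mathbb Z_q^L$ be uniform, and obtain $y$ by resampling each coordinate independently with probability $1/2$. Write $\mathrm{Stab}(h)=\mathbb E[h(x)h(y)]$. Let $\mathrm{Inf}_r^{\le d}(h)$ be the Fourier weight of $h$ on characters that involve coordinate $r$ and at most $d$ coordinates in all. For all $q\ge 2$ and $\xi>0$, there are $d,\tau>0$, independent of $L$, with the following property. If $h:\mathbb Z_q^L\to[0,1]$ has mean $1/q$ and all $\mathrm{Inf}_r^{\le d}(h)\le\tau$, then $\mathrm{Stab}(h)\le q^{-4/3}+\xi$. This is [16, Theorem 4.4], with the Gaussian term bounded by hypercontractivity.

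Given a game $\mathcal G$, we build a network as follows. For each vertex $v$ and label $a$, there are $\deg(v)$ individuals of *type* $(v,a)$. Each edge $e=(u,v)$ is a time step. For each label $a$, that step has a group $g_{e,a}$, consisting of all individuals of types $(u,a)$ and $(v,\pi_e(a))$. These groups are disjoint because $\pi_e$ is a bijection.

For a group coloring, let $\lambda_v$ be the average of $\lambda_i$ over the individuals belonging to $v$, and let $\ell_e=(\lambda_u+\lambda_v)/2$. The average of $\lambda_i$ over all individuals is $\mathbb E_e[\ell_e]$. Let $\Lambda(\mathcal G)$ be its minimum over valid group colorings. By (1) and (2),
$$\min\{\beta_2,\gamma\}\,n\,(\Lambda(\mathcal G)-1)\ \le\ \mathrm{OPT}\ \le\ \gamma\, n\,\Lambda(\mathcal G). \tag{3}$$

**LEMMA 10.** *Every game satisfies $\Lambda(\mathcal G^{\otimes m})\le(2\Lambda(\mathcal G))^m$ and $\mathrm{val}(\mathcal G)\ge 1/(2\Lambda(\mathcal G)^3)$.*

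**PROOF.** Fix a coloring that attains $\Lambda(\mathcal G)$. Color each group of the repeated game with the tuple of colors of its coordinates. This is valid, and the number of colors met by a type is the product of the numbers met by its coordinates. On each side, the average of $\lambda_i$ is therefore raised to the $m$th power. It was at most $2\Lambda(\mathcal G)$, which proves the first inequality.

For the second, we use correlated rounding as in [14]. Let $m_v(c)$ count the labels $a$ for which type $(v,a)$ attends a group of color $c$. Then $\sum_c m_v(c)=|\Sigma|\lambda_v$. Order the colors randomly. Each vertex $v$ takes the first color $c$ with $m_v(c)>0$, and independently picks one of the $m_v(c)$ corresponding labels uniformly.

Fix $e=(u,v)$. At most $2|\Sigma|\ell_e$ colors are met at $u$ or $v$. If $g_{e,a}$ has color $c_a$, the labels $(a,\pi_e(a))$ are therefore picked with probability at least
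$$\frac1{2|\Sigma|\,\ell_e\, m_u(c_a)\,m_v(c_a)}.$$
The colors $c_a$ are distinct, so the average of $(m_u(c_a)+m_v(c_a))/2$ over $a$ is at most $\ell_e$. Summing over $a$, and using the AM–GM inequality and convexity, we find that $e$ is satisfied with probability at least $1/(2\ell_e^3)$. Averaging over $e$ and using convexity again completes the proof. □

A high value does not by itself make $\Lambda$ small, because the groups of the unsatisfied edges must also be colored. We need a few labelings that together satisfy nearly every edge, as in the covering problems of Dinur and Kol [9]. Moreover, the uncovered fraction must be small compared with the reciprocal of the degree. We arrange this by applying the long code test of Khot, Kindler, Mossel, and O'Donnell [12] to a game that offers many independent ways to succeed.

**LEMMA 11.** *There is an absolute constant $C$ such that, for every fixed $s\in(0,1/2]$, it is NP-hard to distinguish games with $\Lambda\le C\log(1/s)$ from games with $\mathrm{val}\le s$. The label set depends only on $s$.*

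**PROOF.** We choose the constants in the following order. Let $q=\lceil(8/s)^3\rceil$, and take $d,\tau$ from (D) with $\xi=s/(8q)$. Take $D$ from (C) with $\theta=s/4$. Choose $k=O(\log(1/s))$ with $(17/18)^k\le D^{-2}$. Finally, let $\mathcal G_0$ be a left-regular game from (A), with $\delta<s\tau^2/(16dqk)$.

*Construction.* The vertices and edges of $\mathcal G_1$ are $k$-tuples of those of $\mathcal G_0$. Its label set $L$ consists of the pairs $(j,r)$, where $1\le j\le k$ and $r$ is a label of $\mathcal G_0$. The edge $(e_1,\dots,e_k)$ maps $(j,r)$ to $(j,\pi_{e_j}(r))$. Fixing all coordinates but the $j$th shows that at most a $\mathrm{val}(\mathcal G_0)$ fraction of the edges are satisfied using index $j$. Hence $\mathrm{val}(\mathcal G_1)\le k\,\mathrm{val}(\mathcal G_0)$.

The game $\mathcal G_2$ has label set $\mathbb Z_q$. Each of its sides has a vertex $(v,x)$ for every right vertex $v$ of $\mathcal G_1$ and every $x\in\mathbb Z_q^L$ with first coordinate 0. A labeling of the left side extends uniquely to functions $F_v:\mathbb Z_q^L\to\mathbb Z_q$ with $F_v(x+a\mathbf 1)=F_v(x)+a$. The right side similarly gives functions $F'_v$. Choose a uniform left vertex $u$ of $\mathcal G_1$, independent edges $e=(u,v)$ and $e'=(u,v')$, and $x,y$ as in (D). Each outcome of these choices gives an edge of $\mathcal G_2$ that demands
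$$F_v(x\circ\pi_e^{-1})=F'_{v'}(y\circ\pi_{e'}^{-1}).$$
The game has polynomial size, and each of its bijections is a shift of $\mathbb Z_q$.

We obtain $\mathcal G_3$ by applying (C) to each side of $\mathcal G_2$ in turn. Its degrees are at most $D^2$, its bijections are shifts, and $\mathrm{val}(\mathcal G_3)\le\mathrm{val}(\mathcal G_2)+s/2$.

*Completeness.* Let $\sigma$ satisfy a third of the edges of $\mathcal G_0$. For each $j\le k$, label $\mathcal G_2$ by $F_v(x)=F'_v(x)=x_{(j,\sigma(v_j))}$. This labeling satisfies a random edge whenever $\sigma$ satisfies both $e_j$ and $e'_j$, and coordinate $(j,\sigma(u_j))$ is not resampled. By convexity, that event has probability at least $(1/3)^2/2=1/18$. The events for different $j$ are independent. So we obtain labelings $\sigma_1,\dots,\sigma_k$ of $\mathcal G_3$ such that at most a $D^{-2}$ fraction of its edges are *uncovered*, that is, satisfied by none of them.

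If $\sigma_j$ is the first labeling that satisfies an edge $e=(u,v)$ of $\mathcal G_3$, give $g_{e,a}$ the color
$$(j,\ a-\sigma_j(u))=(j,\ \pi_e(a)-\sigma_j(v)).$$
The equality holds because $\pi_e$ is a shift. Give each group of an uncovered edge a color of its own. This coloring is valid. A type $(v,a)$ meets at most $k$ colors, plus one for each uncovered edge at $v$. Degrees are at most $D^2$, so a random endpoint of a random edge has at most $D^2\cdot D^{-2}=1$ uncovered edges in expectation. Thus $\Lambda(\mathcal G_3)\le k+1$.

*Soundness.* We follow the decoding of [12]. Suppose that $\mathrm{val}(\mathcal G_3)>s$, so that some labeling satisfies more than an $s/2$ fraction of $\mathcal G_2$. Define
$$h_{u,a}(x)=\Pr_{e=(u,v)}\big[F_v(x\circ\pi_e^{-1})=a\big],$$
and define $h'_{u,a}$ in the same way from $F'$. These functions have mean $1/q$. The satisfied fraction is $\mathbb E_u\sum_a\mathbb E[h_{u,a}(x)h'_{u,a}(y)]$. The resampling operator is positive semidefinite, so each inner term is at most $(\mathrm{Stab}(h_{u,a})+\mathrm{Stab}(h'_{u,a}))/2$. By symmetry, we may assume that $\mathbb E_u\sum_a\mathrm{Stab}(h_{u,a})>s/2$.

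The sum over $a$ is always at most 1. By (D), it is at most $q^{-1/3}+q\xi\le s/4$ unless $\mathrm{Inf}_r^{\le d}(h_{u,a})>\tau$ for some $a$ and $r$. Such a pair therefore exists for at least an $s/4$ fraction of the vertices $u$. Label each of these vertices with its $r$.

Influences are convex in the function and are at most 1. Hence at least a $\tau/2$ fraction of the edges $e=(u,v)$ at such a $u$ have $\mathrm{Inf}^{\le d}_{\pi_e(r)}(\mathbf 1[F_v=a])\ge\tau/2$. The degree-$d$ influences of an indicator sum to at most $d$. So each $v$ has at most $2dq/\tau$ coordinates with influence at least $\tau/2$ for some $a$. Label $v$ with a random one, if there is any. This shows that $\mathrm{val}(\mathcal G_1)\ge s\tau^2/(16dq)>k\delta$, and so $\mathrm{val}(\mathcal G_0)>\delta$. □

The bound on $\Lambda$ is logarithmic in $1/s$ in one case and, by Lemma 10, polynomial in $1/s$ in the other. Repetition amplifies this gap.

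**THEOREM 12.** *For fixed $\alpha=0$ and $\beta_1,\beta_2,\gamma>0$, it is NP-hard to approximate* COMMUNITY INTERPRETATION *within any constant. Unless NP has quasi-polynomial-time algorithms, there is no polynomial-time $2^{(\log n)^{1-\epsilon}}$-approximation for any $\epsilon>0$.*

**PROOF.** Fix $s$ so small that $K=C\log(1/s)$ satisfies $4\le4K\le(4s)^{-1/12}$. Let $\mathcal G$ be a game of size $N$ from Lemma 11, and build the network of $\mathcal G^{\otimes m}$. This takes time $N^{O(m)}$.

If $\Lambda(\mathcal G)\le K$, then $\Lambda(\mathcal G^{\otimes m})\le(2K)^m$ by Lemma 10. If $\mathrm{val}(\mathcal G)\le s$, then (B) and Lemma 10 give
$$\Lambda(\mathcal G^{\otimes m})\ \ge\ 2^{-1/3}(4s)^{-m/12}\ \ge\ 2^{-1/3}(4K)^m .$$
By (3), the optimal costs in the two cases differ by a factor $\Omega(2^m)$. A large constant $m$ proves the first claim. For the second, take $m=\lceil(\log N)^{1/\epsilon}\rceil$. The reduction then takes quasi-polynomial time, and $\log n=O(m^{1+\epsilon})$, so $(\log n)^{1-\epsilon}=o(m)$. □

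## 5. CONCLUSIONS

We have shown that, with unrestricted parameters, dynamic community structure can be approximated within $O(n\log n)$, and not within $n^{1-\epsilon}$ unless P = NP. For fixed parameters, the kind of guarantee available is governed by which of them vanish. In particular, the setting $(\alpha,\beta_1,\beta_2,\gamma)=(1,1,1,1)$, used in [19] for the Southern Women data, admits a constant ratio but no approximation scheme unless P = NP. The setting $(1,0,1,1)$, used there for the zebra data, is as hard as Multicut.

Two gaps remain. The bounds of Theorems 9 and 12 do not meet. We also do not know whether the exponent $1/2$ of $T$ in Theorem 1 is optimal.
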